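# Exact and Optimal Privacy-Distortion Bounds for Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least privacy loss at which a database of $n$ records can be released with average Hamming distortion $D$. Zhong and Bu bounded this quantity for seven privacy notions. For five of them the bounds do not meet even when the source set contains the uniform prior. In that case we find the exact value for approximate differential privacy, maximal leakage, Rényi differential privacy and Sibson mutual information, and the best possible bounds for maximal information. For general source sets, we give a necessary and sufficient condition for randomized response to be optimal under Rényi differential privacy. We also prove lower bounds in terms of the min-entropy deficit $\kappa$ of the prior, with matching constructions for six of the seven notions. In particular, pure differential privacy becomes cheaper only when $\kappa$ is of order $n$, whereas the least Rényi privacy loss is of order $(1+\kappa)^{-2}$, independently of $n$.

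**Index Terms:** Privacy-utility trade-off, Hamming distortion, Rényi differential privacy, maximal leakage, Sibson mutual information, correlated data.

## I. Introduction

A curator who publishes a synthetic database must keep it close to the original while protecting the people it describes. Two families of definitions quantify this protection. Divergence-based notions, such as differential privacy [2] and its approximate and Rényi [3] relaxations, compare the outputs on neighboring databases. Information-based notions, such as maximal information, maximal leakage [4], and the Sibson and Shannon mutual informations, measure what the output reveals about the whole input.

The privacy-utility trade-off (PUT) problem asks for the least privacy loss at a given distortion. Under Hamming distortion, pure differential privacy was studied in [5], [6]. Holohan, Leith and Mason [7] found the best product mechanism under $(\epsilon,\delta)$-differential privacy. For maximal leakage, the first-order rate for memoryless sources is in [4], and the single-record problem is solved in [8]. Maximal $\alpha$-leakage was treated in [9], for hard distortion and for one binary record.

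The closest work is that of Zhong and Bu [1]. Their main theorem [1, Thm. 6] bounds the privacy-distortion function for seven notions and an arbitrary source set. It leaves two gaps. First, when the source set contains the uniform prior, the bounds meet only for pure differential privacy and mutual information. For maximal leakage they differ by a factor of $n$, and the Rényi lower bound vanishes for large $n$ at fixed $D/n$. Second, the lower bounds use a parameter $\theta^*$ that is exponentially small for every non-uniform i.i.d. prior.

Other related work concerns reconstruction attacks. Binomial tail bounds for independent records appear in [10], [11], and single-record bounds under Rényi privacy in [12]. De [13] and Rogers et al. [14] showed that approximate differential privacy can leak far more on correlated priors than on independent ones. Entropy-constrained priors are studied numerically, for per-record mutual information, in [15].

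Our contributions are as follows.

1. We prove new bounds for all seven notions and every source set (Theorem 5). If the source set contains the uniform prior, they close the five remaining gaps for all $n$, $m$ and $D$ (Theorem 6).
2. We characterize the source sets for which randomized response is optimal under Rényi differential privacy and under the usual $(\epsilon,\delta)$-differential privacy (Theorem 7). This gives exact values for many correlated priors.
3. We show that the dependence of our lower bounds on the min-entropy deficit is optimal (Theorem 8). It is asymptotically exact for pure differential privacy, tight up to a constant factor for Rényi differential privacy, and tight up to an additive constant for maximal information, maximal leakage and Sibson mutual information.

Section II fixes notation. Section III proves the general bounds, Section IV treats source sets without the uniform prior, and Section V concludes. The constructions for Theorem 8 are in the Appendix.

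## II. Preliminaries

Let $\mathcal X=\{1,\dots,m\}^n$ with $m\ge2$, and let $U$ be the uniform distribution on $\mathcal X$. A mechanism is a channel $Q(y|x)$ from $\mathcal X$ to $\mathcal X$, and we write $Q_x=Q(\cdot|x)$. A *source set* $\mathcal P$ is a nonempty compact convex set of priors with full support. Following [6], it is of *Class I* if $U\in\mathcal P$. A *line* in direction $i$ is a set of $m$ databases that agree outside coordinate $i$. Logarithms are natural, and $\mathrm{kl}(\cdot\|\cdot)$ is the binary relative entropy.

**Definition 1.** With $L$ ranging over all lines, put
$$\theta^*=m^n\max_{P\in\mathcal P}\min_xP(x),\qquad \omega^*=\max_{P\in\mathcal P}\frac mn\sum_L\min_{x\in L}P(x).$$
A pair $(\theta,\kappa)\in(0,1]\times[0,\infty)$ is *admissible* if some $P\in\mathcal P$ and some distribution $S$ satisfy $\theta S\le P$ and $S\le e^\kappa U$ pointwise.

The parameter of [1] is $\theta^*$. There are $nm^{n-1}$ lines, so $\theta^*\le\omega^*\le1$. For a single i.i.d. prior, $\theta^*=(\omega^*)^n$. The pair $(\theta^*,0)$ is admissible. So is $(1,\kappa)$ when $\kappa=\log(m^n\max_xP(x))$ is the *min-entropy deficit* of some $P\in\mathcal P$.

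### A. Distortion Measure

Let $d$ be the Hamming distance, and write $x\sim x'$ if $d(x,x')=1$. A mechanism is $(\mathcal P,D)$*-valid* if $\mathbb E_{P,Q}\,d(X,Y)\le D$ for all $P\in\mathcal P$. Throughout,
$$\rho=\frac Dn,\quad \rho_0=1-\frac1m,\quad N_l=\binom nl(m-1)^l,\quad \lambda(u)=\log\frac{(m-1)(1-u)}u .$$
Let $Z\sim\mathrm{Bin}(n,\rho_0)$ be the distance from a uniform database to a fixed one, and put $v_l=\Pr[Z\le l]$. For $\rho\ge\rho_0$ the uniform mechanism is valid and has zero loss, so we assume $0<\rho<\rho_0$.

### B. Notions of Privacy

Fix $\alpha>1$ and $0<\delta<1$. For distributions $p,p'$ put
$$F_\alpha(p,p')=\sum_yp(y)^\alpha p'(y)^{1-\alpha},\qquad H_\epsilon(p,p')=\sum_y\big(p(y)-e^\epsilon p'(y)\big)_+ .$$

**Definition 2.** The privacy losses of $Q$ are as follows.

1. (Differential privacy) $\epsilon_{DP}$ is the least $\epsilon\ge0$ with $H_\epsilon(Q_x,Q_{x'})=0$ for all $x\sim x'$.
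2. (Approximate differential privacy) As in [1], $\epsilon_\delta$ is the least $\epsilon\ge0$ with $Q(y|x)\le e^\epsilon Q(y|x')+\delta$ for all $y$ and $x\sim x'$. The usual definition imposes this on all events, that is, $H_\epsilon(Q_x,Q_{x'})\le\delta$. We denote its loss by $\epsilon_{\delta,E}$.
3. (Maximal information) $\epsilon_{MI}=\max_{x,y}\log\big(Q(y|x)/\sum_zP(z)Q(y|z)\big)$, over outputs $y$ of positive probability.
4. (Maximal leakage) $\epsilon_{ML}=\log\sum_y\max_xQ(y|x)$.
5. (Rényi differential privacy) $\epsilon_{\alpha,DP}=\max_{x\sim x'}\frac1{\alpha-1}\log F_\alpha(Q_x,Q_{x'})$.
6. (Sibson mutual information) $\epsilon_{\alpha,M}=\frac\alpha{\alpha-1}\log\sum_y\big(\sum_xP(x)Q(y|x)^\alpha\big)^{1/\alpha}$.
7. (Mutual information) $\epsilon_M=I(X;Y)$.

In items 3, 6 and 7 we take the maximum over $P\in\mathcal P$.

**Definition 3.** The privacy-distortion function $\epsilon^*_\star(\mathcal P,D)$ is the infimum of $\epsilon_\star(Q)$ over valid $Q$. Dually, $D^*_\star(\mathcal P,\epsilon)$ is the least $D$ for which some valid $Q$ has $\epsilon_\star(Q)\le\epsilon$.

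We use three standard facts. The functionals $F_\alpha$ and $H_\epsilon$ are jointly convex and do not increase under post-processing. The Rényi divergence of order $\alpha$ is at least twice the squared total variation distance, by monotonicity in $\alpha$ and Pinsker's inequality. Finally, $\epsilon_M\le\epsilon_{\alpha,M}\le\epsilon_{ML}\le\epsilon_{MI}$.

## III. Global Privacy Framework

A function $w\ge0$ with $\mathbb Ew(Z)=1$ defines a *radial* mechanism $Q(y|x)=m^{-n}w(d(x,y))$. Its distortion is $\mathbb E[Zw(Z)]$ under every prior. One example is randomized response $R_u$, which independently replaces each record, with probability $u$, by a uniformly chosen different symbol.

Another example comes from the sequence $q_l=q_l(\epsilon,\delta)\ge0$ determined by
$$q_{l+1}=e^{-\epsilon}(q_l-\delta)_+,\qquad \sum_{l=0}^nN_lq_l=1 .$$
It exists and is unique because the sum is continuous and strictly increasing in $q_0$. The next lemma uses averaging over spheres, as in [16], and allows $\delta=0$.

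**Lemma 4.** The mechanism $q_{d(x,y)}$ has $\epsilon_\delta\le\epsilon$. If $\epsilon_\delta(Q)\le\epsilon$ and $X\sim U$, then $d(X,Y)$ stochastically dominates the law $(N_lq_l)_l$.

*Proof.* The first claim follows from $q_{l+1}\le q_l\le e^\epsilon q_{l+1}+\delta$.

For the second, let $\bar q_l$ be the average of $Q(y|x)$ over pairs at distance $l$, so that $\Pr[d(X,Y)=l]=N_l\bar q_l$. Take a uniform pair $(x,y)$ at distance $l<n$. Change $x$ to a random different symbol in a random coordinate where it agrees with $y$. The result is a uniform pair at distance $l+1$, so $\bar q_l\le e^\epsilon\bar q_{l+1}+\delta$.

Hence $\bar q_l\ge q_l$ implies $\bar q_{l+1}\ge q_{l+1}$. The numbers $N_l(\bar q_l-q_l)$ are therefore negative on an initial segment and nonnegative afterwards. They sum to zero, so all their partial sums are nonpositive. ∎

With $A=e^{\lambda(\rho)}$ and $1\le b<\infty$, define
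$$\begin{aligned}
\Phi_{DP}(D)&=\lambda(\rho),\\
\Phi_\delta(D)&=\inf\Big\{\epsilon\ge0:\sum_llN_lq_l(\epsilon,\delta)\le D\Big\},\\
\Phi_{\delta,E}(D)&=\log\max\{1,(m-1)(1-\delta-\rho)/\rho\},\\
\Phi_{\alpha,DP}(D)&=\frac1{\alpha-1}\log\Big[\frac\rho{m-1}\big(m-2+A^\alpha+A^{1-\alpha}\big)\Big],\\
\Psi_b(D)&=\sup_{r>D}\log\frac{(r-D)^b}{\mathbb E(r-Z)_+^b},\qquad
\Xi(D)=\frac{\mathbb E(Z-D)_+}{\mathbb E(D-Z)_+}.
\end{aligned}$$
Each $\Phi_\star$ is extended by zero to $D\ge n\rho_0$. The quantities $e^{-\Psi_b}$ are truncated-moment tail bounds of the kind studied by Bentkus [17].

**Theorem 5.** Let $\mathcal P$ be any source set, and abbreviate $\epsilon^*_\star=\epsilon^*_\star(\mathcal P,D)$. The bounds below that involve $\kappa$ hold for every admissible $(\theta,\kappa)$ with $\rho':=\rho/\theta<\rho_0$.

(1) (Differential privacy) If $\bar u\in[\rho',1)$ solves $n\,\mathrm{kl}(\rho'\|\bar u)=\kappa$, then
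$$\max\{\Phi_{DP}(D/\omega^*),\ \lambda(\bar u)\}\le\epsilon^*_{DP}\le\Phi_{DP}(D).$$

(2) (Approximate differential privacy)
$$\Phi_\delta(D/\theta^*)\le\epsilon^*_\delta\le\Phi_\delta(D),\qquad \Phi_{\delta,E}(D/\omega^*)\le\epsilon^*_{\delta,E}\le\Phi_{\delta,E}(D).$$

(3) (Maximal information)
$$\Psi_1(D/\theta)-\kappa\le\epsilon^*_{MI}\le\log\Xi(D).$$

(4) (Maximal leakage)
$$\Psi_1(D/\theta)-\kappa\le\epsilon^*_{ML}\le\Psi_1(D).$$

(5) (Rényi differential privacy)
$$\max\{\Phi_{\alpha,DP}(D/\omega^*),\ 2\tau^2\}\le\epsilon^*_{\alpha,DP}\le\Phi_{\alpha,DP}(D),$$
where
$$\tau=\sup_{\rho'<u<\rho_0}\frac{\big((u-\rho')\lambda(u)-\kappa/n\big)_+}{\kappa+u\lambda(u)} .$$

(6) (Sibson mutual information) With $b=\alpha/(\alpha-1)$,
$$\Psi_b(D/\theta)-\kappa+(b-1)\log\theta\le\epsilon^*_{\alpha,M}\le\Psi_b(D).$$

(7) (Mutual information)
$$\theta\big(n\,\mathrm{kl}(\rho'\|\rho_0)-\kappa\big)\le\epsilon^*_M\le n\,\mathrm{kl}(\rho\|\rho_0).$$

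*Proof.* **(1) Upper bounds.**

1.1) For neighbors differing in coordinate $i$, the likelihood ratio of $R_u$ depends only on whether $y_i$ equals $x_i$, $x'_i$ or neither. Thus $F_\alpha$ and $H_\epsilon$ take the same values as on the pair
$$\pi_u=\Big(1-u,\ \frac u{m-1},\ \frac{(m-2)u}{m-1}\Big),\qquad \pi'_u=\Big(\frac u{m-1},\ 1-u,\ \frac{(m-2)u}{m-1}\Big).\tag{1}$$
This gives $\epsilon_\star(R_\rho)=\Phi_\star(D)$ for the notions $DP$, $(\delta,E)$ and $(\alpha,DP)$. The same mechanism has $I(X;Y)\le n\log m-H(Y|X)=n\,\mathrm{kl}(\rho\|\rho_0)$. The bound for $\epsilon_\delta^*$ follows from Lemma 4.

1.2) For maximal information, take $w$ proportional to $\Xi(D)$ on $l<D$ and to $1$ on $l\ge D$. Then $\mathbb E[(Z-D)w(Z)]=0$, so the distortion is $D$. Since $\mathbb EZ>D$, we have $\Xi(D)>1$. Any two entries of $Q$ have ratio at most $\Xi(D)$, so $\epsilon_{MI}\le\log\Xi(D)$.

1.3) For maximal leakage, take $w(l)=c\min\{1,(s-l)_+\}$, where $c$ normalizes. As $s$ runs from $1$ to $n+1$, the distortion moves continuously from $0$ to $n\rho_0$. Choose $s$ so that it equals $D$, and put $r=\lceil s\rceil-1\ge1$. Then $w=c$ below $r$ and $w=0$ above $r$, so
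$$r-D=\mathbb E[(r-Z)w(Z)]=c\,\mathbb E(r-Z)_+>0 .$$
Hence $\epsilon_{ML}=\log c\le\Psi_1(D)$.

1.4) For Sibson mutual information, put $G_s=\mathbb E(r-Z)_+^s$ and $w(l)=(r-l)_+^{b-1}/G_{b-1}$. The distortion is continuous in $r$, is zero at $r=1$, and tends to $n\rho_0$ as $r\to\infty$. Choose $r$ so that it equals $D$. Then $r-D=G_b/G_{b-1}$. For any prior, Jensen's inequality gives
$$\sum_ym^{-n}\Big(\sum_xP(x)w(d(x,y))^\alpha\Big)^{1/\alpha}\le\big(\mathbb Ew(Z)^\alpha\big)^{1/\alpha}.$$
Since $(b-1)\alpha=b$,
$$e^{\epsilon_{\alpha,M}}\le\frac{G_b^{\,b-1}}{G_{b-1}^{\,b}}=\frac{(r-D)^b}{G_b}\le e^{\Psi_b(D)} .$$

**(2) Lower bounds.** Let $Q$ be valid. For $S$ as in Definition 1,
$$\mathbb E_{S,Q}\,d(X,Y)\le D/\theta=n\rho'.\tag{2}$$

2.1) *The bounds involving $\omega^*$.* Let $P$ attain $\omega^*$. Pick a line $L$ with probability $m\min_LP/(n\omega^*)$, and let $i$ be its direction. Pick a uniform ordered pair $(X,X')$ of distinct points of $L$. For $Y\sim Q_X$,
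$$u:=\Pr[Y_i\ne X_i]\le\frac1{n\omega^*}\sum_L\sum_{x\in L}P(x)\,Q_x(y_i\ne x_i)\le\frac\rho{\omega^*}.$$
Record whether $Y_i$ equals $X_i$, $X_i'$ or neither. This statistic has law $\pi_u$ when $Y\sim Q_X$. By symmetry it has law $\pi'_u$ when $Y\sim Q_{X'}$.

Joint convexity, post-processing and (1) now give $\epsilon_\star(Q)\ge\epsilon_\star(R_u)$ for the three notions in 1.1). If $\rho/\omega^*<\rho_0$, then $R_{\rho/\omega^*}$ is obtained from $R_u$ by resampling each output symbol uniformly with a suitable probability. Thus $\epsilon_\star(R_u)\ge\Phi_\star(D/\omega^*)$. Otherwise the claimed bound is zero.

2.2) *The bound on $\epsilon^*_\delta$.* Apply (2) with $S=U$ and $\theta=\theta^*$, and then Lemma 4.

2.3) *The bound $\lambda(\bar u)$.* Let $\epsilon=\epsilon_{DP}(Q)<\infty$, and define $u_\epsilon$ by $\lambda(u_\epsilon)=\epsilon$. For $\delta=0$ the law in Lemma 4 is $\mathrm{Bin}(n,u_\epsilon)$, which recovers the binomial bound of [10], [11]. For $s\ge0$, Jensen's inequality and $S\le e^\kappa U$ give
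$$e^{-sn\rho'}\le\mathbb E_{S,Q}\,e^{-sd(X,Y)}\le e^\kappa(1-u_\epsilon+u_\epsilon e^{-s})^n .$$
If $u_\epsilon>\rho'$, optimizing $s$ yields $n\,\mathrm{kl}(\rho'\|u_\epsilon)\le\kappa$. So $u_\epsilon\le\bar u$ in every case, and $\epsilon\ge\lambda(\bar u)$.

2.4) *The bound $2\tau^2$.* Let $\sigma$ be the largest total variation distance between $Q_x$ and $Q_{x'}$ for $x\sim x'$. It suffices to show $\sigma\ge\tau$. The function $\Delta(x)=\sum_yQ(y|x)d(x,y)$ changes by at most $1+n\sigma$ between neighbors. Fix $u\in(\rho',\rho_0)$ and put
$$s=\frac{\lambda(u)}{1+n\sigma},\qquad \tilde P(x)\propto e^{-s\Delta(x)} .$$
By the Gibbs variational principle, $\tilde P$ minimizes $s\,\mathbb E\Delta+\mathrm{KL}(\cdot\|U)$. Comparing it with $S$ gives
$$\mathbb E_{\tilde P}\Delta\le n\rho'+\kappa/s.\tag{3}$$

Consider a line $\{x^1,\dots,x^m\}$ in direction $i$, with $x^a_i=a$. Let $p$ be the conditional law of $\tilde P$ on it, and suppose $p_1$ is its largest entry. All ratios $p_a/p_c$ are at most $e^{\lambda(u)}$, so $p_1\le1-u$. As in [1, Lem. 10],
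$$\sum_ap_aQ_{x^a}(y_i=a)\le\sum_ap_aQ_{x^1}(y_i=a)+\sigma(1-p_1)\le p_1+\sigma(1-p_1).$$
Each record is therefore wrong with probability at least $(1-\sigma)u$ under $\tilde P$. With (3), this gives
$$n(1-\sigma)u\le n\rho'+\kappa(1+n\sigma)/\lambda(u).$$
Solving for $\sigma$ proves the claim.

2.5) *Items (3), (4) and (6).* We follow the Hölder argument used for Bayesian risk bounds [18], with a truncated linear function in place of an indicator. For $r>n\rho'$, (2) gives
$$r-n\rho'\le\sum_y\sum_xS(x)Q(y|x)\big(r-d(x,y)\big)_+ .\tag{4}$$
For every $y$ and $b\ge1$ we have $\sum_xS(x)(r-d(x,y))_+^b\le e^\kappa G_b$. With $b=1$, the right side of (4) is thus at most $e^{\epsilon_{ML}+\kappa}G_1$. This proves item (4), and item (3) follows from $\epsilon_{MI}\ge\epsilon_{ML}$.

With $b=\alpha/(\alpha-1)$, Hölder's inequality and $S\le P/\theta$ bound the right side of (4) by
$$\theta^{-1/\alpha}e^{\epsilon_{\alpha,M}/b}(e^\kappa G_b)^{1/b}.$$
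Raising to the power $b$ proves item (6).

2.6) *Item (7).* By concavity in the prior, the mutual information under $P$ is at least $\theta$ times that under $S$. We bound the latter by Shannon's classical argument. The entropy of $S$ is at least $n\log m-\kappa$. Fano's inequality for each record, concavity and (2) give $H(X|Y)\le n\log m-n\,\mathrm{kl}(\rho'\|\rho_0)$. ∎

For Class I we have $\theta^*=\omega^*=1$, and $(1,0)$ is admissible. This yields the following.

**Theorem 6.** For every source set of Class I,
$$\epsilon^*_\delta=\Phi_\delta(D),\qquad \epsilon^*_{\delta,E}=\Phi_{\delta,E}(D),\qquad \epsilon^*_{\alpha,DP}=\Phi_{\alpha,DP}(D),$$
$$\epsilon^*_{ML}=\Psi_1(D),\qquad \epsilon^*_{\alpha,M}=\Psi_{\alpha/(\alpha-1)}(D).$$
Over all source sets of Class I, $\epsilon^*_{MI}$ has minimum $\Psi_1(D)$ and supremum $\log\Xi(D)$. For fixed $m,\rho,b$ and $n\to\infty$,
$$\Psi_b(D)=n\,\mathrm{kl}(\rho\|\rho_0)+\tfrac12\log n+O(1),\qquad \log\Xi(D)=\Psi_1(D)+\log n+O(1).\tag{5}$$

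*Proof.* The five equalities follow from Theorem 5. For $\mathcal P=\{U\}$, the mechanism in 1.3) has uniform output, so its maximal information is $\log c\le\Psi_1(D)$. This gives the minimum.

For the supremum, take $\mathcal P=\{P:P\ge tU\}$ with $0<t<1$. Let $Q$ be valid, and put $a_+=\sum_y\max_xQ(y|x)\ge1$ and $a_-=\sum_y\min_xQ(y|x)$. Validity under $U$ gives
$$0\le\mathbb E_{U,Q}[D-d(X,Y)]\le a_+\,\mathbb E(D-Z)_+-a_-\,\mathbb E(Z-D)_+ ,$$
so $a_-\le a_+/\Xi(D)$. For each $y$, consider the prior that adds to $tU$ a mass $1-t$ at a minimizer of $Q(y|\cdot)$. Summing the resulting constraints over $y$ gives $a_+\le e^{\epsilon_{MI}}(t+a_-)$. Thus $e^{-\epsilon_{MI}}\le t+1/\Xi(D)$, and we let $t\to0$.

For (5), put $r_0=\lceil D\rceil-1$. For large $n$, the ratios $N_{l+1}/N_l$ exceed a constant greater than $1$ for $l\le r_0$, and they are bounded for $|l-r_0|\le1$. So $v_{r_0}$, $\mathbb E(D-Z)_+$ and $\mathbb E(D+1-Z)_+^b$ all have the order of $\Pr[Z=r_0]$. By Stirling's formula, this order is $n^{-1/2}e^{-n\,\mathrm{kl}(\rho\|\rho_0)}$.

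Taking $r=D+1$ bounds $\Psi_b$ from below. The inequality $\mathbb E(r-Z)_+^b\ge(r-D)^bv_{r_0}$ bounds it from above. Finally, $\mathbb E(Z-D)_+=\Theta(n)$. ∎

The Class I values for $DP$ and $M$ were already known [1], [5], and $\Phi_{\delta,E}$ is the value found in [7] for product mechanisms. Related rate-distortion functions of a uniform source, for generalized information measures, are computed in [19].

The first five lower bounds of [1, Thm. 6] are lower bounds for the uniform prior, evaluated at $D/\theta^*$. Theorem 5 gives at least the exact value at that point, so it is never weaker in those five cases.

## IV. Source Sets Outside Class I

### A. Optimality of Randomized Response

Randomized response can remain optimal when $\theta^*$ is exponentially small. We now determine exactly when this happens. With $A=e^{\lambda(\rho)}$, put $J(k)=\int_1^At^k\,dt$ and
$$(J_1,J_2,J_3,J_4)=\big(J(-\alpha-1),\ J(-\alpha),\ J(\alpha-2),\ J(\alpha-1)\big).$$

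**Theorem 7.** Let $\mathcal P$ be any source set.

(1) (Rényi differential privacy) We have $\epsilon^*_{\alpha,DP}(\mathcal P,D)=\Phi_{\alpha,DP}(D)$ if and only if there is $P\in\mathcal P$ whose conditional law $p$ on every line satisfies
$$J_4\min_ap_a-J_2\max_ap_a\ \ge\ \frac{J_3J_4-J_1J_2}{J_2+J_4+(m-1)(J_1+J_3)} .\tag{6}$$
For $m=2$, this says that
$$\frac{P(x)}{P(x')}\le\frac{(\alpha-1)\sinh(\alpha\lambda(\rho))}{\alpha\sinh((\alpha-1)\lambda(\rho))}\quad\text{for all }x\sim x'.\tag{7}$$

(2) (Approximate differential privacy) Let $\rho<(1-\delta)\rho_0$. We have $D^*_{\delta,E}(\mathcal P,\Phi_{\delta,E}(D))=D$ if and only if there is $P\in\mathcal P$ whose conditional law on every line satisfies
$$\min_ap_a\ge\frac\rho{(1-\delta)(m-1)} .$$

*Proof.* Put $\epsilon_0=\Phi_\star(D)>0$ and $R=R_\rho$. The privacy constraints have the form
$$\sum_y\phi\big(Q(y|x),Q(y|x')\big)\le\beta\qquad(x\sim x').$$
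In part (1), $\phi(s,t)=s^\alpha t^{1-\alpha}$ and $\beta=e^{(\alpha-1)\epsilon_0}$. In part (2), $\phi(s,t)=(s-e^{\epsilon_0}t)_+$ and $\beta=\delta$. These constraints define a compact convex set $\mathcal K$. The mechanism $R$ meets all of them with equality, and the uniform mechanism meets all of them strictly.

a) *Reduction to one prior.* The distortion of $R$ is $D$ under every prior. By the minimax theorem, $D^*_\star(\mathcal P,\epsilon_0)=D$ if and only if $R$ minimizes $\mathbb E_{P,Q}\,d$ over $\mathcal K$ for some $P\in\mathcal P$.

In part (1), $D^*<D$ is equivalent to $\epsilon^*<\epsilon_0$. Indeed, slack in the distortion can be turned into slack in all privacy constraints by mixing in a little of the uniform mechanism. For the converse, mix in a little of $R_{\rho/2}$.

b) *The optimality conditions split over lines.* Let $\phi_1(t),\phi_2(t)$ be the partial derivatives of $\phi$ at $(t,1)$. The likelihood ratios of $R$ lie in $\{A^{-1},1,A\}$, and $\phi$ is differentiable there. In part (2) this holds because $1<e^{\epsilon_0}<A$.

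All entries of $R$ are positive and Slater's condition holds, so the Karush-Kuhn-Tucker conditions are necessary and sufficient. They require multipliers $\xi_{xx'}\ge0$ such that, for each $x$,
$$P(x)d(x,y)+\sum_{x'\sim x}\Big[\xi_{xx'}\,\phi_1\Big(\frac{R(y|x)}{R(y|x')}\Big)+\xi_{x'x}\,\phi_2\Big(\frac{R(y|x')}{R(y|x)}\Big)\Big]\tag{8}$$
does not depend on $y$.

If $x'$ differs from $x$ in coordinate $i$, its term depends only on $y_i$. Thus (8) is a sum of functions of the separate coordinates of $y$, and it is constant exactly when each of these functions is constant. Each multiplier belongs to one line, so we obtain an independent system for each line.

Consider the four differences
$$\phi_2(A^{-1})-\phi_2(1),\quad \phi_1(1)-\phi_1(A^{-1}),\quad \phi_1(A)-\phi_1(1),\quad \phi_2(1)-\phi_2(A).$$
In part (1) they equal $\alpha(\alpha-1)(J_1,J_2,J_3,J_4)$. In part (2) they equal $(0,0,1,e^{\epsilon_0})$, and there we use this vector as $(J_1,\dots,J_4)$.

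Label the points of a line by their $i$th symbols. In the row of point $a$, compare $y_i=a$ with $y_i=c$. After a positive rescaling of the multipliers, the system becomes
$$p_a=J_2\xi_{ac}+J_4\xi_{ca}+\sum_{j\ne a}(J_3\xi_{aj}+J_1\xi_{ja})\qquad(a\ne c).\tag{9}$$

c) *Solving (9).* In any solution, $J_2\xi_{ac}+J_4\xi_{ca}$ depends only on $a$. Since $J_4>J_2\ge0$, we may write it as $(J_4^2-J_2^2)z_a$, which is equivalent to $\xi_{ac}=J_4z_c-J_2z_a$. Then (9) reads $p_a=\Gamma_1z_a+\Gamma_2\sum_jz_j$, where
$$\Gamma_1=(J_2+J_4)(J_1+J_4-J_2-J_3)+(m-2)(J_1J_4-J_2J_3),\qquad \Gamma_2=J_3J_4-J_1J_2 .$$

We claim that $\Gamma_1>0$. In part (2), $\Gamma_1=e^{\epsilon_0}(e^{\epsilon_0}-1)$. In part (1), the exponents $-\alpha-1<-\alpha<\alpha-2<\alpha-1$ have equal outer and inner sums. The function $J$ is strictly convex and log-convex, so $J_1+J_4>J_2+J_3$ and $J_1J_4\ge J_2J_3$. This proves the claim.

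Also,
$$\Gamma_1+m\Gamma_2=(J_4-J_2)\big(J_2+J_4+(m-1)(J_1+J_3)\big)>0 .$$
So (9) has a unique real solution. It has $\sum_jz_j=1/(\Gamma_1+m\Gamma_2)$ and
$$\Gamma_1\xi_{ac}=J_4p_c-J_2p_a-\frac{J_3J_4-J_1J_2}{J_2+J_4+(m-1)(J_1+J_3)} .$$
All multipliers are nonnegative exactly when (6) holds.

For $m=2$, (6) simplifies to $\max p/\min p\le(J_1+J_4)/(J_2+J_3)$, which is (7). In part (2), (6) becomes $\min p\ge1/(e^{\epsilon_0}+m-1)=\rho/((1-\delta)(m-1))$. ∎

### B. Priors of High Min-Entropy

We next ask how small the privacy loss can be at a given deficit. Put
$$\mathcal E_\star(n,\kappa)=\inf\big\{\epsilon^*_\star(\{P\},\rho n):\ P\text{ has full support and }P\le e^\kappa U\big\}.$$

**Theorem 8.** Fix $m$, $\alpha$ and $\rho\in(0,\rho_0)$. All constants below depend only on these parameters.

(1) (Differential privacy) Let $k\ge0$, and let $\bar u\ge\rho$ solve $\mathrm{kl}(\rho\|\bar u)=k$. Then
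$$\lim_{n\to\infty}\mathcal E_{DP}(n,kn)=\max\{0,\lambda(\bar u)\}.$$

(2) (Rényi differential privacy) There are $\gamma_1,\gamma_2>0$ such that, for all $n$ and $0\le\kappa\le\gamma_1n$,
$$\frac{\gamma_1}{(1+\kappa)^2}\le\mathcal E_{\alpha,DP}(n,\kappa)\le\frac{\gamma_2}{(1+\kappa)^2}.$$

(3) (Information-based notions) Let $0\le\kappa\le n\,\mathrm{kl}(\rho\|\rho_0)$. For maximal information, maximal leakage and Sibson mutual information,
$$\mathcal E_\star(n,\kappa)=n\,\mathrm{kl}(\rho\|\rho_0)-\kappa+\tfrac12\log n+O(1).$$
For mutual information the same formula holds with error $O(\log n)$.

The lower bounds follow from Theorem 5 with $\theta=1$. For part (2), take $u=(\rho+\rho_0)/2$ in the definition of $\tau$. For part (3), use (5). The upper bounds are proved in the Appendix.

Thus, for any target error fraction and any target Rényi loss, a deficit independent of $n$ can suffice to meet both. Under pure differential privacy, a deficit of $o(n)$ leaves the loss at $\lambda(\rho)-o(1)$.

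### C. Illustration of the Results

Take $m=2$, $n=10$, $D=2$ and any source set of Class I. The losses, in nats, are as follows.

| Notion | Bounds of [1] | Exact value |
|---|---|---|
| Approximate, $\epsilon^*_\delta$ with $\delta=0.01$ | $[0,\ 1.29]$ | $0$ |
| Maximal leakage | $[0.47,\ 4.70]$ | $2.71$ |
| Rényi, $\alpha=2$ | $[0,\ 1.18]$ | $1.18$ |
| Sibson, $\alpha=2$ | $[1.93,\ 3.07]$ | $2.44$ |

For a correlated example, let $P$ be the stationary binary Markov chain with flip probability $0.4$ and length $n\ge3$. Here $\theta^*=0.8^{n-1}$, so the Rényi lower bound of [1] gives nothing for large $n$. The largest ratio $P(x)/P(x')$ between neighbors is $9/4$, and for $\alpha=2$ the right side of (7) is $\cosh\lambda(\rho)$. Theorem 7 shows that, for $\rho<1/2$,
$$\epsilon^*_{2,DP}(\{P\},\rho n)=\log\Big(\frac1{\rho(1-\rho)}-3\Big)$$
holds exactly when $\rho\le\frac12\big(1-\sqrt{5/13}\big)\approx0.19$.

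## V. Conclusion

We have closed the gaps in the global privacy-distortion bounds for Class I. For maximal information the value depends on the source set, and we have found both of its extremes. For general source sets, we have characterized when randomized response is optimal and determined the effect of a min-entropy deficit for six notions. We have not determined the leading constant in Theorem 8(2), and Theorem 8 does not cover approximate differential privacy.

## Appendix

The first two subsections combine random ball carving, as in padded decompositions [20], with a release rule based on the distance to a stable set, as in [21]. Related constructions for approximate differential privacy [13], [14] use codes. Here the codewords are replaced by clusters of linear radius, which keeps the deficit independent of $n$.

### A. Separated Clusters

Fix $a\in(0,\rho_0)$, and put $\Lambda=\lambda(a)$, $B=(1-e^{-\Lambda})^{-1}$ and $r=\lceil an\rceil$.

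**Lemma 9.** Let $K\ge0$ be an integer with $\mu:=e^{-\Lambda K}/(4B^2)\ge v_r$. There are points $c_j$ and nonempty sets $C_j\subseteq\{x:d(x,c_j)\le r\}$ with the following properties. Write $t_j(x)=d(x,C_j)$ and $\nu(x,t)=\#\{j:t_j(x)\le t\}$.

1. $d(C_i,C_j)>K$ for $i\ne j$, and $U(\bigcup_jC_j)\ge\mu/4$.
2. $\nu(x,t)\le1+e^{2\Lambda(2t-K)}$ for all $x$ and integers $t\ge0$.
3. $\nu(x,t)\le2\mu v_{r+t}/v_r+\log(4(n+1)m^n)$ for all $x$ and integers $t\ge0$.

*Proof.* For $l\ge r$ we have $N_{l+1}\le e^\Lambda N_l$. Hence $v_{r+s}\le Be^{\Lambda s}v_r$ for integers $s\ge0$.

Choose $M=\lfloor\mu/v_r\rfloor$ independent uniform points $c_j$, so that $\mu/2\le Mv_r\le\mu$. Let $C_j$ consist of those $z$ with $d(z,c_j)\le r$ such that, for every integer $s\ge0$,
$$\#\{i\ne j:d(z,c_i)\le r+K+s\}<e^{2\Lambda s}.\tag{10}$$
The case $s=0$ gives the separation in property 1.

For property 2, suppose $\nu(x,t)\ge2$, so that $2t>K$. Pick a counted index $j$ and $z\in C_j$ with $d(x,z)\le t$. Every other counted index $i$ has $d(z,c_i)\le r+2t$. Now apply (10) with $s=2t-K$.

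Given $c_j$ and $z$, the count in (10) has mean at most $Mv_{r+K+s}\le e^{\Lambda s}/(4B)$. By Markov's inequality, (10) fails for some $s$ with probability at most $\sum_{s\ge0}e^{-\Lambda s}/(4B)=1/4$. So the expected total mass removed from the balls is at most $Mv_r/4$. With probability at least $1/2$, the disjoint sets $C_j$ therefore have total mass at least $Mv_r/2\ge\mu/4$.

Finally, the number $T$ of centers within distance $l$ of a fixed $x$ is binomial, and $\mathbb Ee^T\le e^{2Mv_l}$. A union bound over $x$ and $0\le l\le n$ shows that property 3 fails with probability at most $1/4$. Some choice of centers thus has all three properties. Discard the empty sets. ∎

### B. A Mechanism Built on the Clusters

Fix $a,\eta>0$ with $a+3\eta<\rho$, and let $n$ be large enough that $(a+3\eta)n+1\le\rho n$. For $\log(16B^2)\le\kappa\le n\,\mathrm{kl}(\rho\|\rho_0)$, put
$$K=\big\lfloor(\kappa-\log(16B^2))/\Lambda\big\rfloor .$$
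Then $4e^{-\kappa}\le\mu\le4e^{\Lambda-\kappa}$. The Chernoff bound gives $v_r\le e^{-\kappa}$, so Lemma 9 applies. Let $S$ be uniform on $\bigcup_jC_j$, and put $P=(1-\eta)S+\eta U$. This prior has full support and satisfies $P\le e^\kappa U$.

Let $g:\mathbb Z_{\ge0}\to(0,1)$ be nonincreasing with $g(0)\ge1-\eta$, and suppose that
$$\zeta:=\max_x\sum_{j:\,t_j(x)>K/2}g(t_j(x)-1)\le\eta/2.\tag{11}$$
On input $x$, select an index $j\ge1$ with probability $W(j|x)=(1-\eta)g(t_j(x))$, and select $0$ with the remaining probability. Release the corresponding center, where $c_0$ is arbitrary. At most one $j$ has $t_j(x)\le K/2$, so (11) makes this well defined.

For $x\in C_j$, the output is $c_j$ with probability at least $1-2\eta$. The distortion under $P$ is thus at most $r+3\eta n\le\rho n$.

To analyze privacy, fix $x\sim x'$ and let $j_0$ minimize $t_j(x)$. Every other $j$ has $t_j(x)>K/2$, and $|t_j(x)-t_j(x')|\le1$ for all $j$. For $z\in\{x,x'\}$, consider the probability vector
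$$V_z=\Big((1-\eta)g(t_{j_0}(z)),\ \ (1-\eta)\big(1-g(t_{j_0}(z))\big),\ \ \eta-\!\!\sum_{j\ne0,j_0}\!\!W(j|z),\ \ \big(W(j|z)\big)_{j\ne0,j_0}\Big).$$
Its last block has total mass at most $\zeta$, and its third entry lies in $[\eta-\zeta,\eta]$. Merging the second and third entries gives $W(\cdot|z)$. By post-processing, it suffices to compare $V_x$ with $V_{x'}$.

### C. Proof of the Upper Bounds in Theorem 8

*Part (1).* For $k=0$, use $R_\rho$. Otherwise, take $\epsilon>\max\{0,\lambda(\bar u)\}$ so close to this maximum that $\rho<u_\epsilon<\min\{\bar u,\rho_0\}$, where $\lambda(u_\epsilon)=\epsilon$. Choose $a<\rho$ and $k'$ with
$$\mathrm{kl}(a\|u_\epsilon)<k'<\min\{k,\mathrm{kl}(\rho\|\rho_0)\}.$$
Apply Appendix B with $\eta=(\rho-a)/4$, $\kappa=k'n$ and $g(t)=1/(1+\eta e^{\epsilon t})$. For every $t\ge0$,
$$\frac{e^{-\epsilon t}v_{r+t}}{v_r}\le\frac{\mathbb Ee^{-\epsilon Z}}{e^{-\epsilon r}\Pr[Z=r]}=\frac1{\Pr[\mathrm{Bin}(n,u_\epsilon)=r]}=e^{n\,\mathrm{kl}(a\|u_\epsilon)+o(n)} .$$
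Since $g(t-1)\le e^{\epsilon-\epsilon t}/\eta$, property 3 of Lemma 9 gives
$$\zeta\le e^{n(\mathrm{kl}(a\|u_\epsilon)-k')+o(n)}+O\big(n^2e^{-\epsilon K/2}\big).$$
This tends to zero because $K$ is linear in $n$.

Both $g$ and $1-g$ change by a factor of at most $e^\epsilon$ per step. For large $n$, (11) holds and $\eta/(\eta-\zeta)\le e^\epsilon$. Corresponding entries of $V_x$ and $V_{x'}$ then have ratio at most $e^\epsilon$. Hence $\limsup_n\mathcal E_{DP}(n,kn)\le\epsilon$.

*Part (2).* For bounded $\kappa$, use $R_\rho$. We may take $\gamma_1\le\mathrm{kl}(\rho\|\rho_0)$ and assume that $\kappa$, and hence $n$, exceeds a large constant. Apply Appendix B with $a=\rho/2$ and $\eta=\rho/8$. Put $h=\lfloor K/2\rfloor=\Theta(\kappa)$ and
$$g(t)=(1-\eta)\begin{cases}(1-t/h)^2,&0\le t\le h-1,\\ h^{-2}e^{-5\Lambda(t-h+1)},&t\ge h-1.\end{cases}$$
By property 2 of Lemma 9,
$$\zeta\le\sum_{t>h}2e^{4\Lambda(t-h)}\,h^{-2}e^{-5\Lambda(t-h)}\le2Bh^{-2},$$
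so (11) holds.

We have $g(t)/g(t+1)\le\max\{4,e^{5\Lambda}\}$ and $1-g\ge\eta$. So all ratios of corresponding entries of $V_x$ and $V_{x'}$ lie in a fixed compact subinterval of $(0,\infty)$.

Moreover, $|\sqrt{g(t)}-\sqrt{g(t+1)}|\le1/h$, and hence $|g(t)-g(t+1)|\le2/h$. Bounding the four parts of the vectors in turn,
$$\sum\big(\sqrt{V_x}-\sqrt{V_{x'}}\big)^2\le\frac1{h^2}+\frac1{\eta h^2}+\zeta+2\zeta=O(h^{-2}).$$
On that compact interval, $s^\alpha-1-\alpha(s-1)=O\big((\sqrt s-1)^2\big)$. Apply this to the ratios $V_x/V_{x'}$ and average under $V_{x'}$. We obtain $F_\alpha(V_x,V_{x'})\le1+O(h^{-2})$, so the Rényi loss is $O(\kappa^{-2})$.

*Part (3).* For $\kappa<\log2$, take $P=U$ and use Theorems 5 and 6. Otherwise put $r_0=\lceil D\rceil-1<D$ and build disjoint cells greedily.

While the cells have total mass below $e^{-\kappa}\le1/2$, averaging over centers gives a ball of radius $r_0$ with at least $\lceil m^nv_{r_0}/2\rceil$ unused points. Take exactly that many of them as a new cell. Since $v_{r_0}\le e^{-\kappa}$ by the Chernoff bound, the process stops with
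$$M\le1+2e^{-\kappa}/v_{r_0}\le3e^{-\kappa}/v_{r_0}$$
cells.

Map each cell to its center, and map all other databases to the first center. Let $S$ be uniform on the union of the cells, and put $P=(1-\eta)S+\eta U$ with $0<\eta\le\min\{1/2,(D-r_0)/n\}$. Then $P\le e^\kappa U$, and the map is valid. Every output in its range has probability at least $1/(2M)$. All four information-based losses are therefore at most
$$\log(2M)\le\log(6/v_{r_0})-\kappa=n\,\mathrm{kl}(\rho\|\rho_0)-\kappa+\tfrac12\log n+O(1).\qquad∎$$
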